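# Oversized shrinkage steps and coarse backtracking for sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Line search shrinkage methods for $\ell_1$-regularized least squares depend on a shrinkage step-size $\tau$ and a backtracking factor $\varrho$. Existing estimates suggest that a very large $\tau$ and a very small $\varrho$ are both harmful. We show that together they can give an exponential speed-up. We assume that $A$ has full row rank, that the signal is a sharp solution of basis pursuit, that the noise is $O(\mu)$, and that $\mu\tau$ is comparable to the size of the signal, where $\mu$ is a small regularization parameter. We consider the monotone Armijo search with a constant $\tau=\varrho^{-q}$, where $q$ is an integer and $\varrho\le 1/2$. For $q\ge2$, the worst-case number of iterations needed to recover the signal with error $O(\mu)$ is $\Theta(\varrho\tau\log(1/\varrho)\log\tau)$. For $q=1$, it is $O(\log(1/\mu)\log\log(1/\mu))$, whereas FISTA in general needs $\Omega(\mu^{-1/2})$ iterations. No continuation, momentum or increase of the objective is used. For Gaussian matrices and signals of bounded dynamic range, the constants are independent of the dimension below the recovery threshold.

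**Keywords** $\ell_1$-minimization · Shrinkage operator · Armijo line search · Linearized Bregman iteration · Iteration complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60 · 94A08

## 1 Introduction

We study the sparse recovery problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\mu\|x\|_1,\qquad f(x):=\tfrac12\|Ax-b\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $\|A\|\le1$, and $\mu>0$ is small. The generalized shrinkage conjugate gradient method (GSCG) of Esmaeili, Shabani and Kimiaei [10] aims to accelerate the iterative shrinkage-thresholding algorithm (ISTA) in two ways. It adds a multiple of the previous direction to the shrinkage direction, or else it enlarges the shrinkage step-size $\tau$. It then backtracks along the resulting direction with a factor $\varrho$.

We shall see that the first of these devices is never activated. This leaves the second, and suggests a question. *What happens if the shrinkage step-size is made far too large, so that the line search has to repair almost every step?* The answer depends strongly on $\varrho$, a parameter that usually affects only constants.

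**Contribution** Let $z$ be the signal. Under Assumptions (H1)–(H3) of Sect. 5, we count the iterations needed to reach $\|x_k-z\|=O(\mu\sqrt n)$, which is the accuracy that these assumptions guarantee for the minimizers of (1) themselves. We use a monotone search and a large constant step-size $\tau=\varrho^{-q}$, with $\varrho\le1/2$.

For $q\geq2$ we determine the worst-case count up to a constant factor (Theorems 1 and 3). Up to logarithms it is $\varrho\tau$, so *coarser backtracking is proportionally faster*. For $q=1$ the count is polylogarithmic (Theorem 2). As $\mu\to0$, the results compare as follows.

| Method | Iterations |
|---|---|
| bounded $\tau$ (ISTA, GSCG) | $\Omega(\mu^{-1})$ |
| bounded $\tau$ with momentum (FISTA) | $\Omega(\mu^{-1/2})$ |
| $\tau\asymp1/\mu$, $\varrho=1/2$ | $\Theta(\mu^{-1}\log(1/\mu))$ in the worst case |
| $\tau\asymp1/\mu$, $\varrho=\tau^{-1/2}$ | $\Theta(\mu^{-1/2}\log^2(1/\mu))$ in the worst case |
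| $\tau\asymp1/\mu$, $\varrho=1/\tau$ | $O(\log(1/\mu)\log\log(1/\mu))$ |

The first two rows hold for every fixed $A,z,x_0$ with $x_0-z\notin\operatorname{range}A^T$.

The speed-up comes from an exact identity. While the line search keeps $x_k$ almost still, the *rejected* trial points run a perturbed linearized Bregman iteration and approach $z$. The Armijo test detects this and accepts a long step. A fine search accepts a moderately long step too early, and that step spoils the progress of the trial points.

**Organization** Section 2 discusses earlier work, and Sect. 3 reviews GSCG. Section 4 describes the method, and Sect. 5 proves the upper and lower bounds. Section 6 treats random sensing matrices, and Sect. 7 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $F^*$ for the optimal value of (1), and $\mathcal S_\theta$ for soft thresholding at level $\theta$. The orthogonal projections onto $\operatorname{range}A^T$ and $\ker A$ are $P$ and $Q$. We set $F_k:=F(x_k)$, $r_k:=Ax_k-b$ and

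$$\nu:=\mu\sqrt n .$$

Thus $\mu\|\cdot\|_1$ is $\nu$-Lipschitz.

## 2 Related algorithms

(i) *Line search along the shrinkage direction* was analyzed by Tseng and Yun [15], and later in [6,10] among others; see [7] for a recent variant. These analyses rely on a lower bound for the accepted step, which here is of order $\varrho/\tau$. The resulting estimates deteriorate as $\tau$ grows and do not improve as $\varrho$ decreases. We know of no earlier result in which this method benefits from a small backtracking factor.

(ii) *Continuation* [12] solves (1) for a decreasing sequence of parameters. Xiao and Zhang [16] proved logarithmic complexity for such a scheme under restricted eigenvalue conditions. In our method neither $\mu$ nor $\tau$ ever changes.

(iii) *Acceleration for fixed $\mu$* includes FISTA [4], learned step-sizes [1] and silver step-sizes [5]. The general guarantees in [4,5] are polynomial in the accuracy. Many short steps followed by a long one are also used in [8], for smooth functions with fourth-order growth.

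(iv) *The linearized Bregman iteration* [18] is a dual gradient method which solves basis pursuit when its threshold is large enough [17]. Lai and Yin [13] proved its linear convergence. Lemma 7 is a perturbed version of their argument and uses their scalar inequality for $\mathcal S_\theta$. We obtain dimension-free constants by combining it with sharpness (compare [9]) and Robinson's error bound argument [14]. Lemma 2 is similar in spirit to Bach's duality between conditional gradient and mirror descent methods [3].

We do not claim a faster solver than (ii) or (iv). What is new is that the ordinary Armijo method on a single objective has this speed, and the sharp law by which finer backtracking loses it.

## 3 Review of GSCG

For a step-size $\tau>0$, define

$$v_k:=x_k-\tau A^Tr_k,\qquad u_k:=\mathcal S_{\mu\tau}(v_k),\qquad p_k:=\frac{v_k-u_k}{\mu\tau}.$$

Then $p_k\in\partial\|u_k\|_1\subset[-1,1]^n$, and the shrinkage direction is

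$$d_k^s:=u_k-x_k=-\tau(A^Tr_k+\mu p_k),\qquad \|\mu p_k\|\le\nu. \tag{2}$$

GSCG takes $d_k=d_k^s+\beta_kd_{k-1}$, with $\beta_k>0$, if both

$$\langle A^Tr_k,d_{k-1}\rangle+\mu\|d_{k-1}\|_1<0\quad\text{and}\quad\|d_k^s+\beta_kd_{k-1}\|\le\|d_k^s\| \tag{3}$$

hold. Otherwise it takes a shrinkage direction with an enlarged, but bounded, step-size.

**Lemma 1** *The two conditions in (3) cannot hold simultaneously.*

*Proof* By (2) and the first condition,

$$\langle d_k^s,d_{k-1}\rangle\ge-\tau\big(\langle A^Tr_k,d_{k-1}\rangle+\mu\|d_{k-1}\|_1\big)>0.$$

Hence $\|d_k^s+\beta_kd_{k-1}\|>\|d_k^s\|$. □

So GSCG always searches along a shrinkage direction. The following elementary estimate shows that, even if both tests were removed, bounded step-sizes would impose a polynomial dependence on $1/\mu$.

**Proposition 1** *Let $x_{k+1}=x_k+\alpha_kd_k$ and $d_k=d_k^s+\beta_kd_{k-1}$, where $d_{-1}=0$, $\alpha_k\in[0,1]$, $|\beta_k|\le1$, and all shrinkage step-sizes are at most $\bar\tau$. Then, for every $z$,*

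$$\|x_k-z\|\ge\|Q(x_0-z)\|-\tfrac12k(k+1)\bar\tau\nu .$$

*The same bound holds for FISTA. If all $\beta_k=0$, the factor $\frac12k(k+1)$ can be replaced by $k$.*

*Proof* By (2), $\|Qd_k^s\|\le\bar\tau\nu$. Hence $\|Qd_k\|\le(k+1)\bar\tau\nu$, and $\|Qd_k\|\le\bar\tau\nu$ without momentum. Summing gives the claims for this iteration. For FISTA, (2) applied at the extrapolated point gives $\|Q(x_{k+1}-x_k)\|\le\|Q(x_k-x_{k-1})\|+\bar\tau\nu$, and we sum in the same way. □

## 4 Our method

From now on $\tau$ is constant, $d_k:=d_k^s$ and $x_{k+1}:=x_k+\alpha_kd_k$.

### 4.1 The trial points

**Lemma 2** *For every choice of $\alpha_k$,*

$$v_{k+1}=v_k-\alpha_k\tau\big(A^T(Au_k-b)+\mu p_k\big). \tag{4}$$

*Proof* We have $v_{k+1}-v_k=\alpha_kd_k-\alpha_k\tau A^TAd_k$. Substitute (2) in the first term and use $r_k+Ad_k=Au_k-b$. □

We call a step *short* if $\alpha_k=1/\tau$. For a short step, (4) is the linearized Bregman iteration

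$$v\mapsto v-A^T(A\mathcal S_{\mu\tau}(v)-b),$$

up to an error of norm at most $\nu$.

### 4.2 Acceptance criterion

Put

$$a_k:=\|Ad_k\|,\qquad \Delta_k:=\langle A^Tr_k,d_k\rangle+\mu(\|u_k\|_1-\|x_k\|_1).$$

Fix $\sigma\in(0,\frac12]$. A value $\alpha\in(0,1]$ is *accepted* if

$$F(x_k+\alpha d_k)\le F_k+\sigma\alpha\Delta_k. \tag{5}$$

This is the criterion of [10] with memory $N=1$.

**Lemma 3** *The following statements hold.*

(a) $\Delta_k\le-\|d_k\|^2/\tau\le-a_k^2/\tau$.

(b) *If $\alpha a_k^2\le|\Delta_k|$, then $\alpha$ is accepted. In particular, $1/\tau$ is accepted when $\tau\geq1$.*

(c) *If $\alpha$ is accepted, then $\frac12\alpha a_k^2\le(\|r_k\|+\nu)\|d_k\|$.*

*Proof* Since $\|u_k\|_1-\|x_k\|_1\le\langle p_k,d_k\rangle$, part (a) follows from (2). Convexity of the norm gives

$$F(x_k+\alpha d_k)\le F_k+\alpha\Delta_k+\tfrac12\alpha^2a_k^2,$$

which proves (b) because $\sigma\le\frac12$. Part (c) follows from

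$$0\ge F(x_k+\alpha d_k)-F_k\ge\tfrac12\alpha^2a_k^2-\alpha(\|r_k\|+\nu)\|d_k\|.\qquad\square$$

### 4.3 The algorithm

> **Algorithm 1** (oversized shrinkage with backtracking)
>
> **Input:** $x_0$, $\sigma\in(0,\frac12]$, $\varrho\in(0,\frac12]$, an integer $q\ge1$, and $\tau:=\varrho^{-q}$.
>
> **For** $k=0,1,2,\dots$
> 1. Set $d_k:=\mathcal S_{\mu\tau}(x_k-\tau A^Tr_k)-x_k$.
> 2. Let $\alpha_k$ be the largest of $1,\varrho,\varrho^2,\dots$ that satisfies (5).
> 3. Set $x_{k+1}:=x_k+\alpha_kd_k$.

By Lemma 3(b), $\alpha_k\ge\varrho^q=1/\tau$. An iteration needs one product with $A$, one with $A^T$, and at most $q+1$ trials of cost $O(m+n)$.

## 5 Convergence analysis

We assume that there are $z\in\mathbb R^n$, $\kappa\ge1$, $\gamma\in(0,1]$ and $\Gamma\ge1$ with the following properties.

**(H1)** $\kappa^{-1}I\preceq AA^T\preceq I$.

**(H2)** $\|Az-b\|\le\nu$, and $\|z+h\|_1\ge\|z\|_1+\gamma\sqrt n\,\|h\|$ for all $h\in\ker A$.

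**(H3)** $\|x_0-z\|\le\frac14\gamma^2\tau\nu$, and $\mu\tau\le\Gamma|z_i|$ whenever $z_i\ne0$.

Since the $\ell_1$-norm is polyhedral, the growth condition in (H2) holds for some $\gamma$ exactly when $z$ is the unique minimizer of $\|x\|_1$ subject to $Ax=Az$. For fixed $A,z,x_0$, Assumption (H3) holds with a fixed $\Gamma$ whenever $\mu\tau$ stays in a bounded interval above $4\|x_0-z\|/(\gamma^2\sqrt n)$.

Throughout the upper bounds, $C,C_1,C_2,\dots$ denote constants that depend only on $\kappa,\gamma,\Gamma,\sigma$. The value of $C$ may change between occurrences. We assume $\tau\ge\tau_*$, where $\tau_*$ is sufficiently large and depends only on the same four numbers.

We measure progress by

$$G(x):=F(x)-\mu\|z\|_1+7\kappa\nu^2,\qquad G_k:=G(x_k).$$

**Lemma 4** *For every $x$, with $r:=Ax-b$,*

$$\tfrac14\|r\|^2+\gamma\nu\|x-z\|+\nu^2\le G(x)\le\tfrac12\|r\|^2+\nu\|x-z\|+7\kappa\nu^2. \tag{6}$$

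*Proof* The upper bound is immediate. For $h:=x-z$, we have $\|Ph\|\le\sqrt\kappa(\|r\|+\nu)$. By (H2),

$$\mu(\|x\|_1-\|z\|_1)\ge\gamma\nu\|Qh\|-\nu\|Ph\|\ge\gamma\nu\|h\|-2\sqrt\kappa\,\nu(\|r\|+\nu).$$

Now use $2\sqrt\kappa\,\nu\|r\|\le\frac14\|r\|^2+4\kappa\nu^2$. □

In particular, $G>0$, so $F(x)-F^*\le G(x)$. Also $G(z)\le\frac{15}2\kappa\nu^2$, so every minimizer of (1) lies within $C\nu$ of $z$. Since $G_k$ is nonincreasing, it suffices to find one index $K$ with $G_K\le C\nu^2$. This implies

$$F_k-F^*\le C\nu^2\quad\text{and}\quad\|x_k-z\|\le C\nu\qquad\text{for all }k\ge K. \tag{7}$$

Define

$$U:=\{v:\|Q(v-z)\|\le\tfrac12\gamma\tau\nu\}.$$

Because $Qv_k=Qx_k$, we have $v_k\in U$ if and only if $x_k\in U$.

**Lemma 5** *Algorithm 1 has the following properties.*

(a) *If $\|r_k\|\ge2\kappa\nu$, then $\alpha_k\tau\le18\kappa^2$.*

(b) *All iterates lie in $U$. There is $k_0\le C\log\tau$ such that $G_k\le\frac12\gamma^2\tau\nu^2$ for $k\ge k_0$.*

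(c) *If $k\ge k_0$ and $G_k\ge30\kappa\nu^2$, then $|\Delta_k|\ge G_k/2$.*

*Proof* (a) By (2) and (H1),

$$a_k\ge\tau\Big(\frac{\|r_k\|}{\kappa}-\nu\Big)\ge\frac{\tau\|r_k\|}{2\kappa},\qquad\|d_k\|\le\tau(\|r_k\|+\nu)\le\tfrac32\tau\|r_k\|.$$

Insert these bounds in Lemma 3(c).

(b) Suppose that $\|r_k\|\ge2\kappa\nu$. The step decreases $F$ by at least $\sigma a_k^2/\tau^2\ge\sigma\|r_k\|^2/(4\kappa^2)$. By (a), it changes $\mu\|x\|_1$ by at most $\nu\alpha_k\|d_k\|\le27\kappa^2\nu\|r_k\|$. Therefore

$$\|r_{k+1}\|^2\le\Big(1-\frac\sigma{4\kappa^2}\Big)\|r_k\|^2\qquad\text{whenever}\quad\|r_k\|\ge216\kappa^4\nu/\sigma.$$

Let $k_0$ be the first index with $\|r_k\|<216\kappa^4\nu/\sigma$. Since $\|r_0\|\le\tau\nu$, we have $k_0\le C\log\tau$.

Each earlier step moves $Qx$ by at most $\alpha_k\tau\nu\le18\kappa^2\nu$. Hence

$$\|Q(x_k-z)\|\le\tfrac14\gamma^2\tau\nu+C\nu\log\tau\qquad(k\le k_0),$$

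and these iterates lie in $U$. Moreover, $\|P(x_{k_0}-z)\|\le C\nu$, so (6) gives

$$G_{k_0}\le\tfrac14\gamma^2\tau\nu^2+C\nu^2\log\tau\le\tfrac12\gamma^2\tau\nu^2.$$

By monotonicity and (6), $\|x_k-z\|\le\frac12\gamma\tau\nu$ for all $k\ge k_0$.

(c) The point $u_k$ minimizes $\langle A^Tr_k,u-x_k\rangle+\mu\|u\|_1+\|u-x_k\|^2/(2\tau)$. Comparing it with $z$ and using convexity of $f$, we get

$$\Delta_k\le G(z)-G_k+\frac{\|x_k-z\|^2}{2\tau}\le\tfrac{15}2\kappa\nu^2-G_k+\tfrac14\gamma\nu\|x_k-z\|\le\tfrac{15}2\kappa\nu^2-\tfrac34G_k.\qquad\square$$

We now turn to the trial points. The vectors that shrink to $z$ form the box

$$V:=\{v:\mathcal S_{\mu\tau}(v)=z\}=z+\mu\tau\,\partial\|z\|_1,$$

whose diameter is at most $2\tau\nu$. Set

$$\delta(v):=\min\{\|y\|:v-A^Ty\in V\},\qquad B:=5\sqrt\kappa/\gamma.$$

**Lemma 6** *For $v,v'\in U$,*

$$\operatorname{dist}(v,V)\le\delta(v)\le B\operatorname{dist}(v,V),\qquad\delta(v')\le\delta(v)+B\|v'-v\|.$$

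*Proof* By (H2), the support function of $\partial\|z\|_1$ is at least $\gamma\sqrt n\|h\|$ on $\ker A$. Thus $QV$ contains the ball in $\ker A$ with center $Qz$ and radius $\gamma\tau\nu$. In particular, it contains the ball with center $Qv$ and radius $R:=\frac12\gamma\tau\nu$.

Let $w\in V$ be nearest to $v$. We may assume that $\epsilon:=\|w-v\|>0$. Choose $w'\in V$ with $Qw'=Qv-(R/\epsilon)Q(w-v)$, and put

$$\hat v:=\frac{Rw+\epsilon w'}{R+\epsilon}\in V.$$

Then $Q\hat v=Qv$ and $\|v-\hat v\|\le\epsilon+2\tau\nu\epsilon/R\le5\epsilon/\gamma$. Hence $v-\hat v=A^Ty$ with $\|y\|\le B\epsilon$. This proves the upper bound for $\delta(v)$, and the lower bound follows from $\|A\|\le1$.

Finally, let $y$ attain $\delta(v)$. The point $v'-A^Ty$ lies in $U$ and is within $\|v'-v\|$ of $V$. Therefore

$$\delta(v')\le\|y\|+\delta(v'-A^Ty)\le\delta(v)+B\|v'-v\|.\qquad\square$$

**Lemma 7** *Put $\delta_k:=\delta(v_k)$ and $\chi:=1/\big(2B^2(1+2\Gamma)\big)$. If $x_k\in U$, then*

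$$\|u_k-z\|\le\delta_k\le C(a_k+\nu),\qquad a_k\le2\delta_k+4\kappa\nu. \tag{8}$$

*If the steps $j,\dots,j+\ell-1$ are short and $x_j,\dots,x_{j+\ell}\in U$, then*

$$\delta_{j+\ell}\le(1-\chi)^\ell\delta_j+2B\nu/\chi,\qquad a_{j+\ell}\le C(1-\chi)^\ell a_j+C\nu. \tag{9}$$

*Proof* We omit the index $k$. Let $y$ attain $\delta=\delta(v)$, and put $\hat v:=v-A^Ty\in V$.

If $z_i=0$, then $u_i(v_i-\hat v_i)\ge u_i^2=\operatorname{dist}(v_i,V_i)^2$. If $z_i\ne0$, then $V_i=\{\hat v_i\}$, and every secant of $\mathcal S_{\mu\tau}$ through $(\hat v_i,z_i)$ has slope in

$$\Big[\frac{|z_i|}{|z_i|+2\mu\tau},\,1\Big]\subset\Big[\frac1{1+2\Gamma},\,1\Big].$$

Summing over $i$ and using Lemma 6, we obtain

$$\langle A(u-z),y\rangle=\langle u-z,v-\hat v\rangle\ge\max\{\|u-z\|^2,\ 2\chi\delta^2\}. \tag{10}$$

It follows that

$$2\chi\delta\le\|A(u-z)\|\le\|u-z\|\le\delta.$$

By (2), $\|r\|\le\kappa(a/\tau+\nu)$. So $\|A(x-z)\|\le a/2+2\kappa\nu$ when $\tau\ge2\kappa$. Since $A(u-z)=Ad+A(x-z)$, we have

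$$\tfrac12a-2\kappa\nu\le\|A(u-z)\|\le\tfrac32a+2\kappa\nu.$$

The last two displays prove (8).

Now let $\tilde v:=v-A^TA(u-z)\in U$. By (10),

$$\delta(\tilde v)^2\le\|y-A(u-z)\|^2\le\delta^2-\langle A(u-z),y\rangle\le(1-2\chi)\delta^2.$$

For a short step, (4) and (H2) give $\|v_{k+1}-\tilde v\|\le2\nu$. By Lemma 6,

$$\delta_{k+1}\le(1-\chi)\delta_k+2B\nu.$$

Iterating this inequality and using (8) proves (9). □

### 5.1 Complexity for $q\ge2$

**Theorem 1** *Suppose that (H1)–(H3) hold, $\tau\ge\tau_*$ and $q\ge2$. Then Algorithm 1 satisfies (7) with*

$$K\le C\,\varrho\tau\,\log(1/\varrho)\,\log\tau .$$

*Proof* Let $K$ be the first index $k\ge k_0$ with $G_k\le C_1\nu^2$, where $C_1\ge30\kappa$ will be fixed below. Call a step $k\in[k_0,K)$ *productive* if

$$G_{k+1}\le\Big(1-\frac\sigma{2\varrho\tau}\Big)G_k.$$

Since $\nu^2\le G_k\le\tau\nu^2$, there are at most $(2\varrho\tau/\sigma)\log\tau$ productive steps.

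By (5) and Lemma 5(c), every step with $\alpha_k\ge1/(\varrho\tau)$ is productive. An unproductive step is therefore short, and the trial value $1/(\varrho\tau)$ was rejected. Lemma 3(b) then gives $a_k^2>\varrho\tau|\Delta_k|$. On the other hand, a short step decreases $G$ by at least $\sigma a_k^2/\tau^2$. Thus every unproductive step satisfies

$$\tfrac12\varrho\tau G_k<a_k^2<\frac{\tau G_k}{2\varrho}. \tag{11}$$

Suppose that the steps $j,\dots,j+\ell$ are all unproductive. As $q\geq 2$, we have $\varrho\tau\ge\sqrt\tau\ge1/\chi$, so $G_{j+\ell}\ge(1-\chi)^\ell G_j$. By (9) and (11),

$$\tfrac12\varrho\tau G_{j+\ell}<a_{j+\ell}^2\le C(1-\chi)^{2\ell}\frac{\tau G_j}\varrho+C_2\nu^2\le C(1-\chi)^\ell\frac{\tau G_{j+\ell}}\varrho+C_2\nu^2.$$

Choose $C_1\ge4C_2$. The last term is then at most $\frac14\varrho\tau G_{j+\ell}$, so $(1-\chi)^\ell\ge\varrho^2/C$.

Hence every run of unproductive steps has length at most $C\log(1/\varrho)$. Together with the number of productive steps and the bound on $k_0$, this proves the theorem. □

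### 5.2 Complexity for $q=1$

Here the search has only two outcomes, $\alpha_k=1$ and $\alpha_k=1/\tau$.

**Theorem 2** *Suppose that (H1)–(H3) hold, $\tau\ge\tau_*$ and $\varrho=1/\tau$. Then Algorithm 1 satisfies (7) with*

$$K\le C\log\tau\,\log\log\tau .$$

*Proof* We first show that unit steps are frequent. Let $M:=\lceil2\chi^{-1}\log\tau\rceil$. For $j\ge k_0$, relations (2), (6) and Lemma 5(b) give

$$a_j\le\tau(\|r_j\|+\nu)\le2\tau^2\nu.$$

If the steps $j,\dots,j+M-1$ are short, then $a_{j+M}^2\le C_3\nu^2$ by (9). By Lemmas 3(b) and 5(c), step $j+M$ is then a unit step, unless $G_{j+M}\le\max\{30\kappa,2C_3\}\nu^2$. In the latter case (7) already holds. Until that happens, every $M+1$ consecutive steps after $k_0$ contain a unit step.

Let $k_1<k_2<\cdots$ be the indices $k\ge k_0$ of the unit steps, and put

$$e_i:=1+\|x_{k_i}-z\|/\nu.$$

Consider $k=k_i$. Lemma 5(a) gives $\|r_k\|<2\kappa\nu$. By Lemma 3(c) and (8),

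$$a_k^2\le6\kappa\nu\big(\|u_k-z\|+\|x_k-z\|\big)\le C\nu a_k+C\nu^2e_i.$$

Thus $a_k\le C\nu\sqrt{e_i}$. Since $x_{k+1}=u_k$, another application of (8) yields

$$\|x_{k_i+1}-z\|\le C\nu\sqrt{e_i}. \tag{12}$$

Next we show that the following short steps lose only a constant factor. Put $j:=k_i+1$. By (8) and (2),

$$\delta_j\le C\tau(\|r_j\|+\nu)\le C\tau(\|x_j-z\|+\nu).$$

A short step satisfies $x_{k+1}-z=(1-1/\tau)(x_k-z)+(u_k-z)/\tau$. Iterating this identity and using $\|u_k-z\|\le\delta_k$ with (9), we obtain

$$\|x_{k_{i+1}}-z\|\le\|x_j-z\|+\frac{\delta_j}{\chi\tau}+\frac{2B\nu}\chi\le C(\|x_j-z\|+\nu).$$

Combined with (12), this gives $e_{i+1}\le C_4\sqrt{e_i}$, where $C_4\ge1$. Since $e_1\le\tau$, induction yields

$$e_i\le C_4^2\,\tau^{2^{1-i}}.$$

For $i=1+\lceil\log_2\log\tau\rceil$, we have $e_i\le3C_4^2$. As $\|r_{k_i}\|<2\kappa\nu$, inequality (6) gives $G_{k_i}\le C\nu^2$. In either case, (7) holds with $K\le k_0+i(M+1)$. □

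**Remark 1** The factor $\log\log\tau$ disappears if the unit step is postponed. Take $M$ short steps from $x_0$ without trying $\alpha=1$; all of them satisfy (5). They move $Qx$ by at most $M\nu$, so the iterates stay in $U$. Since $a_0\le2\tau^2\nu$, relations (8) and (9) give $\|u_M-z\|\le C\nu$. Moving to the better of $x_M$ and $u_M$ gives $G\le C\nu^2$ after $O(\log\tau)$ monotone steps.

**Remark 2** Once (7) holds, $k$ further ISTA steps with step-size $1$ give $F-F^*\le C\nu^2/k$, by the standard estimate [4, Theorem 3.1]. In this final phase, $\mu$ enters only through the scale $\nu^2$.

### 5.3 A matching lower bound

**Theorem 3** *There are absolute constants $c,\tau_{**}>0$ with the following property. Let $\sigma,\varrho\in(0,\frac12]$, $q\ge2$ and $\tau=\varrho^{-q}\ge\tau_{**}$. Take*

$$A=\big(\sqrt{2/3},\ 0\big),\quad z=(20,0)^T,\quad b=Az,\quad\mu=1/\tau,\quad x_0=(20,\tfrac18)^T.$$

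*Then (H1)–(H3) hold with $(\kappa,\gamma,\Gamma)=(\frac32,\frac1{\sqrt2},1)$. Algorithm 1 has $\|x_k-z\|>\sqrt\mu$ and $F_k-F^*>\mu^{3/2}$ for all*

$$k\le c\,\varrho\tau\log(1/\varrho)\log\tau .$$

Both errors are much larger than those in (7) when $\tau$ is large. The bound of Theorem 1 is therefore sharp.

*Proof* The assumptions are checked directly. Write $x_k=(\eta_k,\xi_k)^T$ and $t_k:=\alpha_k\tau$, so that $t_k=1$ or $t_k\ge1/\varrho\ge2$. The minimizer of (1) is $(\eta^*,0)^T$, where $\eta^*=20-\frac3{2\tau}$.

The threshold is $\mu\tau=1$. Hence the second coordinate of $u_k$ vanishes, and

$$\xi_{k+1}=(1-\alpha_k)\xi_k,\qquad|\Delta_k|\ge\mu\xi_k.$$

The inequality holds because the first coordinate contributes a nonpositive amount to $\Delta_k$. Monotonicity and $F_0-F^*\le1/\tau$ keep $\eta_k$ positive, so

$$F_k-F^*=\tfrac13(\eta_k-\eta^*)^2+\mu\xi_k. \tag{13}$$

*The first coordinate.* Put $w_k:=(1-\frac23\tau)(\eta_k-\eta^*)$. The first coordinate of $v_k$ is $\eta^*+1+w_k$. Since $\eta^*\ge18$, the secant bound in the proof of Lemma 7 shows that the first coordinate of $u_k$ is $\eta^*+\lambda_kw_k$, with $\lambda_k\in[0.9,1]$. The first coordinate of $d_k$ is thus

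$$\Big(\lambda_k+\frac1{\frac23\tau-1}\Big)w_k.$$

For large $\tau$, it follows that $a_k^2\le w_k^2$ and

$$w_{k+1}=(1-t_k\zeta_k)w_k,\qquad\zeta_k:=\Big(\frac23-\frac1\tau\Big)\lambda_k+\frac1\tau\in\Big[\frac35,\frac23\Big].$$

Consequently,

$$|w_{k+1}|\ge t_k|w_k|/10\ \text{ always},\qquad|w_{k+1}|\ge|w_k|/3\ \text{ if }t_k=1. \tag{14}$$

*Consequences of the search.* If $\alpha_k<1$, then $\alpha_k/\varrho$ was rejected. Lemma 3(b) gives $t_kw_k^2>\varrho\xi_k$, and (14) yields

$$w_{k+1}^2\ge t_k\varrho\,\xi_k/100. \tag{15}$$

On the other hand, $F_{k+1}\le F_k$ and (13) give $w_{k+1}^2-w_k^2\le2t_k\xi_k$. With (14), this shows that

$$t_k\ge20\quad\Longrightarrow\quad t_kw_k^2\le300\,\xi_k. \tag{16}$$

We claim that $w_k^2\ge\varrho\xi_k/100>0$ for all $k$. This holds for $k=0$, since $|w_0|=1-\frac3{2\tau}$. If it holds at $k$, then (16) gives

$$t_k\le3\cdot10^4/\varrho. \tag{17}$$

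Since $\varrho\tau\ge\sqrt\tau$, we get $\alpha_k\le\frac12$ for large $\tau$. Now (15) proves the claim at $k+1$.

*Long steps are rare.* Suppose that $\varrho\le10^{-9}$, and let $k<k'$ be successive indices of steps that are not short. By (15) and (16),

$$w_{k+1}^2\ge\xi_k/100,\qquad w_{k'}^2\le300\varrho\,\xi_k.$$

By (14), $9^{-(k'-k-1)}\le3\cdot10^4\varrho\le\sqrt\varrho$. Hence $k'-k\ge\frac15\log(1/\varrho)$. Using (17) and $1/\varrho\le\sqrt\tau$, we find an absolute constant $C'$ such that, for every $K$,

$$\sum_{k<K}t_k\le\frac{C'K}{\varrho\log(1/\varrho)}+C'\sqrt\tau. \tag{18}$$

For $10^{-9}<\varrho\le\frac12$, inequality (18) follows directly from (17) after enlarging $C'$.

Finally, $\alpha_k\le\frac12$ gives

$$\xi_K\ge\tfrac18\exp\Big(-\frac2\tau\sum_{k<K}t_k\Big).$$

For large $\tau$, the inequality $\xi_K\le\tau^{-1/2}$ therefore requires $\sum_{k<K}t_k\ge\frac18\tau\log\tau$. By (18), this forces $K>c\,\varrho\tau\log(1/\varrho)\log\tau$. The theorem follows from $\|x_K-z\|\ge\xi_K$ and (13). □

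## 6 Compressed sensing problems

We verify the assumptions for Gaussian and orthogonalized Gaussian matrices, two of the ensembles used in [10]. Fix the ratios $m/n\in(0,1)$ and $s/n$, where $s$ is the number of nonzero entries of the signal. For a standard normal variable $g$, let

$$\psi(\lambda):=\frac sn(1+\lambda^2)+\Big(1-\frac sn\Big)\mathbb E(|g|-\lambda)_+^2.$$

The condition $m/n>\inf_\lambda\psi(\lambda)$ describes the region in which basis pursuit recovers a fixed signal with high probability [2].

**Corollary 1** *Suppose that $m/n>\psi(\lambda)$ for some $\lambda>0$, and put*

$$\gamma:=\min\Big\{1,\frac{\sqrt{m/n}-\sqrt{\psi(\lambda)}}{2\lambda}\Big\}.$$

*Let $z$ be a deterministic vector with $s$ nonzero entries, whose magnitudes lie in $[\zeta,1]$ for a fixed $\zeta>0$. Let $A$ be obtained from a standard Gaussian matrix $W$ by orthonormalizing its rows or by dividing it by $\|W\|$.*

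*There are $C,\mu_*>0$, independent of $n$, such that the following holds with probability tending to one as $n\to\infty$. For every $\mu\le\mu_*$ and every $b$ with $\|b-Az\|\le\mu\sqrt n$, Algorithm 1 with $x_0=0$, $\tau=4/(\gamma^2\mu)$ and $\varrho=1/\tau$ satisfies*

$$\|x_k-z\|\le C\mu\sqrt n\qquad\text{for all }k\ge C\log(1/\mu)\log\log(1/\mu).$$

*Proof* In the orthonormal case, (H1) holds with $\kappa=1$. In the other case, the extreme singular values of $W$ are $\sqrt n\pm\sqrt m+o(\sqrt n)$ with probability tending to one [11, Chapter 9], so $\kappa$ is bounded. Since $\|z\|\le\sqrt n$, Assumption (H3) holds with $\Gamma=4/(\gamma^2\zeta)$.

For (H2), let $\Sigma$ be the set of unit vectors $h$ such that $\langle p,h\rangle\le\gamma\sqrt n$ for all $p\in\partial\|z\|_1$. We may assume that $\Sigma$ is nonempty. For a standard Gaussian vector $\mathbf g$ and $h\in\Sigma$,

$$\langle\mathbf g,h\rangle\le\operatorname{dist}(\mathbf g,\lambda\,\partial\|z\|_1)+\lambda\gamma\sqrt n.$$

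The expected square of this distance is $n\psi(\lambda)$. The Gaussian width $w(\Sigma):=\mathbb E\sup_{h\in\Sigma}\langle\mathbf g,h\rangle$ therefore satisfies

$$w(\Sigma)\le\sqrt{n\psi(\lambda)}+\lambda\gamma\sqrt n\le\sqrt m-\lambda\gamma\sqrt n.$$

By Gordon's theorem [11, Theorem 9.21], for every $t>0$,

$$\inf_{h\in\Sigma}\|Wh\|>\sqrt m-1-w(\Sigma)-t$$

with probability at least $1-e^{-t^2/2}$. Taking $t=\lambda\gamma\sqrt n-1$ shows that $\ker A\cap\Sigma=\emptyset$ with probability tending to one. The subgradient inequality then gives (H2), and Theorem 2 applies. □

## 7 Conclusion

Under (H1)–(H3), the worst-case cost of an oversized shrinkage step-size $\tau=\varrho^{-q}$, with $q\ge2$ and $\varrho\le1/2$, is $\Theta(\varrho\tau\log(1/\varrho)\log\tau)$ iterations. If the search falls back from $1$ directly to $1/\tau$, the same monotone method reaches accuracy $O(\mu\sqrt n)$ in $O(\log(1/\mu)\log\log(1/\mu))$ iterations.

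The results concern a constant step-size and the monotone test. They do not cover Barzilai–Borwein step-sizes or nonmonotone reference values. The constants depend on the smallest nonzero entry of the signal through $\Gamma$, and we have neither optimized them nor tested the method numerically. Theorem 3 is a worst-case statement, and we do not prove that the bound of Theorem 2 is sharp.
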